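\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
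\newcommand{\vin}{\mathbf{v}_{\mathrm{in}}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\cu}{c_{\mathrm{upper}}}
\newcommand{\nB}[1]{\|#1\|_{\hB_F}}

\begin{document}
\title{Sparse Generalized Eigenvalue Problem:\\
A Short Convergence Proof for Truncated Rayleigh Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The truncated Rayleigh flow method (Rifle) of Tan, Wang, Liu, and Zhang
estimates a sparse leading generalized eigenvector from a noisy matrix pair.
Their main theorem states that Rifle converges linearly, up to a statistical
error. We give a short, self-contained proof of this theorem with its original
step size, initial region, and constants. The proof has two ingredients: (i) a
completion of the square, which gives the progress of a gradient step without
any estimate of the normalizing factor, and (ii) a counting argument for the
truncation step. The same proof improves the rate by a factor of the condition
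number and removes the eigengap from the condition on the initial vector. It also
covers pairs with negative generalized eigenvalues, which the original standing
conditions exclude and for which we show that a smaller step size is needed.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $\Ab\in\RR^{d\times d}$ be symmetric and let $\Bb\in\RR^{d\times d}$ be
positive definite. Write $\lambda_1\ge\cdots\ge\lambda_d$ for the generalized
eigenvalues of $(\Ab,\Bb)$, and suppose that the leading generalized eigenvector
$\vb^*$, which solves
\[
\Ab\vb^*=\lambda_1\Bb\vb^*,
\]
has $s$ non-zero entries. The sparse generalized eigenvalue problem asks for an
estimate of $\vb^*$ from symmetric matrices $\hA=\Ab+\Eb_{\Ab}$ and
$\hB=\Bb+\Eb_{\Bb}$. In high dimensions $\hB$ is singular, and the errors are
small only on principal submatrices of small order.

For this problem \citet{tan2018} introduced Rifle, which alternates a gradient
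step on the quotient $\vb^T\hA\vb/\vb^T\hB\vb$ with truncation to $k$ entries.
Let $\delta(\vb)$ be one minus the absolute cosine of the angle between $\vb$ and
$\vb^*$. Their Theorem~1 states that, from a good initial vector, the iterates
satisfy
\begin{equation}
\label{eq:intro}
\sqrt{\delta(\vb_t)}\le
\underbrace{\nu^t\sqrt{\theta}}_{\text{optimization error}}
+\underbrace{\frac{\sqrt{20}}{1-\nu}\sqrt{\delta_*}}_{\text{statistical error}}.
\end{equation}
Here $\nu<1$ is explicit, $\theta$ bounds the initial error, and $\delta_*$ is the
error made by solving the noisy problem exactly on $2k+s$ coordinates that include
the support of $\vb^*$.

In this paper we give a simpler proof of \eqref{eq:intro}. To describe it,
restrict all matrices and vectors to such a set $F$ of coordinates. Let $\yb$ be
the unit leading generalized eigenvector of $(\hA_F,\hB_F)$, and write the gradient
step as $\vb\mapsto\vb+\hb$. There is an explicit scalar $r\ge0$ for which
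$\yb^T\hb=r\,\yb^T\hB_F\vb$ and $\|\hb\|^2\le r\,\vb^T\hB_F\vb$. Since the same
$r$ appears in both relations, we can complete the square:
\begin{equation}
\label{eq:square}
\|\vb+\hb-\yb\|^2\le\|\vb-\yb\|^2-r\bigl(\nB{\yb}^2-\nB{\vb-\yb}^2\bigr).
\end{equation}
Near $\yb$, the bracket is positive and $r$ is of order $\|\vb-\yb\|^2$, so the step
contracts. Moreover, $\hb$ is orthogonal to $\vb$. Normalizing $\vb+\hb$ is
therefore a projection onto the unit ball, and it cannot increase the error.

The original proof instead treats $\yb^T(\vb+\hb)$ and $\|\vb+\hb\|^{-1}$
separately and multiplies the two estimates. This takes two-sided bounds on the
Rayleigh quotient, three conditions on the initial vector, and control of several
higher-order terms. The truncation step is then handled by a result quoted from
\citet{yuan2013}. Our proof consists of two lemmas and one induction, and it
quotes nothing beyond elementary linear algebra. It also repairs two steps of the
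original argument, as explained in Section~\ref{subsec:original}.

\medskip
\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\eb_j$ for the
$j$th coordinate vector. For positive definite $\Zb$, let
$\|\vb\|_{\Zb}^2=\vb^T\Zb\vb$ and
$\kappa(\Zb)=\lambda_{\max}(\Zb)/\lambda_{\min}(\Zb)$. For
$F\subset\{1,\ldots,d\}$, $\Zb_F$ is the principal submatrix indexed by $F$, and
$\zb_F$ is the vector $\zb$ with its entries outside $F$ set to zero. Vectors
supported on $F$ are identified with elements of $\RR^{|F|}$. For $\vb\ne\mathbf0$,
\[
\delta(\vb)=1-\frac{|\vb^T\vb^*|}{\|\vb\|\|\vb^*\|}
=\frac12\min_{\pm}\left\|\frac{\vb}{\|\vb\|}\pm\frac{\vb^*}{\|\vb^*\|}\right\|^2.
\]

\section{Sparse Generalized Eigenvalue Problem and Earlier Analyses}
\label{section:previous}

The applications considered by \citet{tan2018} fall into two groups according to
the signs of the generalized eigenvalues.

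\begin{example}
\label{example:psd}
\textbf{Discriminant analysis and sliced inverse regression:}
Here $\hA$ is a covariance matrix of class means or slice means. It is positive
semidefinite, so no restricted pair $(\hA_F,\hB_F)$ has a negative generalized
eigenvalue. The same is true in principal component analysis.
\end{example}

\begin{example}
\label{example:cca}
\textbf{Canonical correlation analysis (CCA):}
Here $\vb=(\vb_x,\vb_y)$, the matrix $\hB$ is block diagonal, and $\hA$ has zero
diagonal blocks. Changing the sign of $\vb_y$ preserves $\vb^T\hB\vb$ and negates
$\vb^T\hA\vb$. The spectrum of each restricted pair is thus symmetric about zero.
\end{example}

Later work has mostly analyzed other algorithms or other constraints.
\citet{cai2020} study a truncated Rayleigh--Ritz method, \citet{gao2021} study
thresholded gradient descent on a penalized objective, and \citet{hu2023} give a
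differentially private version of Rifle. \citet{liu2024} replace truncation by
projection onto the range of a generative model, under a contraction condition
that they illustrate for $\kappa(\Bb)$ near one. For $\Bb=\Ib$, the truncated power
method is analyzed by \citet{yuan2013} and \citet{hajlasz2026}. We are not aware of
an earlier simplification of the proof of \eqref{eq:intro}.

Without truncation or noise, gradient methods for the Rayleigh quotient are well
understood. \citet{knyazev2009} give a sharp rate for the quotient once it has
passed the second eigenvalue. Arguments that track the distance to the eigenvector
appear in \citet{alimisis2022} and \citet{wang2026}. The closest work to our
gradient lemma is \citet{alimisis2024}. For positive definite matrices, they
combine an upper bound on the gradient, quadratic growth, and weak quasi-convexity
to prove that Riemannian steepest descent converges from a region that does not
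depend on the eigengap. Our relations \eqref{eq:inner}--\eqref{eq:growth} are
counterparts of these three properties. Their fixed-step result uses a step of order
$\kappa^{-2}$ and gives a rate of order $\kappa^{-4}$, where $\kappa$ is the relevant
condition number, so it does not give the constants in \eqref{eq:intro}. Combining
the three relations through \eqref{eq:square} is what allows the full step size
of Rifle.

Several smaller ideas are also borrowed. Restriction to a union of three supports
comes from \citet{yuan2013} and \citet{tan2018}, and the identity \eqref{eq:inner}
is in the latter. Our truncation lemma is a form of Lemma~12 of \citet{yuan2013},
proved by the comparison of kept and discarded entries used in \citet{shen2018} and
\citet{liu2020}. The variance bound \eqref{eq:variance} is the inequality of
\citet{bhatia2000}. We state the gradient lemma in the form of the regularity
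condition of \citet{candes2015}.

\section{Methodology and Algorithm}
\label{section:algorithm}

For $\zb\ne\mathbf0$, let $T_k(\zb)=\zb_S/\|\zb_S\|$, where $S$ indexes $k$ entries of
$\zb$ of largest absolute value and ties are broken arbitrarily. Given an input
vector $\vin$, a cardinality $k\le d$, and a step size $\eta>0$, Rifle sets
$\vb_0=T_k(\vin)$ and computes, for $t\ge1$,
\begin{equation}
\label{eq:rifle}
\rho_{t-1}=\frac{\vb_{t-1}^T\hA\vb_{t-1}}{\vb_{t-1}^T\hB\vb_{t-1}},\qquad
\vb_t=T_k\Bigl(\vb_{t-1}+\frac{\eta}{\rho_{t-1}}(\hA-\rho_{t-1}\hB)\vb_{t-1}\Bigr).
\end{equation}
This is Algorithm~1 of \citet{tan2018}, up to intermediate rescalings that do not
affect $\vb_t$ for $t\ge1$. We write $F_t$ for the set of $k$ indices kept in forming
$\vb_t$. By the choice of $\rho_{t-1}$, the increment in \eqref{eq:rifle} is
orthogonal to $\vb_{t-1}$. Hence $\vb_t$ is defined whenever $\rho_{t-1}$ is defined
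and non-zero.

\section{Theoretical Results}
\label{section:theory}

Let $V$ be the support of $\vb^*$, let $k'=\min(2k+s,d)$, and let $\cF$ be the family
of sets $F\supset V$ with $|F|=k'$. For $F\in\cF$, let
$\hat\lambda_1(F)\ge\cdots\ge\hat\lambda_{k'}(F)$ be the generalized eigenvalues of
$(\hA_F,\hB_F)$, and let $\vb(F)$ be a leading generalized eigenvector.

\begin{assumption}
\label{ass:main}
There are constants $c,\gamma\in[0,1)$ and $\sigma\ge0$ such that, with
$m=(1-c)\lambda_{\min}(\Bb)$ and $L=(1+c)\lambda_{\max}(\Bb)$, every $F\in\cF$ satisfies
\[
m\Ib\preceq\hB_F\preceq L\Ib,\qquad \hat\lambda_1(F)>0,\qquad
-\sigma\le\frac{\hat\lambda_j(F)}{\hat\lambda_1(F)}\le\gamma\quad(j\ge2).
\]
\end{assumption}

The standing conditions of \citet{tan2018} imply Assumption~\ref{ass:main} with their
$c$ and $\gamma$ and with $\sigma=0$; see Section~\ref{subsec:original}. One may take
$\sigma=0$ in Example~\ref{example:psd} and $\sigma=1$ in Example~\ref{example:cca}.
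Define
\[
\cu=\frac{1+c}{1-c},\qquad
\bk=\max(1,\sigma)\frac Lm,\qquad
\tau=1+2\bigl[(s/k)^{1/2}+s/k\bigr],\qquad
\delta_*=\max_{F\in\cF}\delta(\vb(F)).
\]
For $\sigma\le1$ we have $\bk=\cu\kappa(\Bb)$. The main theorem of \citet{tan2018} is
the case $\sigma=0$ of the following.

\begin{theorem}
\label{theorem:main}
Under Assumption~\ref{ass:main}, choose $\eta$ and $k$ such that
$(1+3\sigma)\,\eta\lambda_{\max}(\Bb)\le1/(1+c)$ and
\[
\nu=\sqrt{\tau}\cdot\sqrt{1-\frac{1+c}{8}\,\eta\,\lambda_{\min}(\Bb)\,
\frac{1-\gamma}{\cu\kappa(\Bb)+\gamma}}<1.
\]
Suppose that $\delta(\vin)\le\theta\le1/(8\bk)$. Then every iterate $\vb_t$, $t\ge1$,
satisfies
\begin{equation}
\label{eq:main}
\sqrt{\delta(\vb_t)}\le\nu^t\sqrt\theta+\frac{\sqrt{20}}{1-\nu}\sqrt{\delta_*}.
\end{equation}
If the last term is less than one, then $\vb_t$ is defined for all $t$.
\end{theorem}

The proof produces a sharper bound along the way, which we record separately.

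\begin{theorem}
\label{theorem:sharp}
Under Assumption~\ref{ass:main}, let $\mu=\eta m(1-\gamma)$, and suppose that
\[
(1+3\sigma)\eta L\le1,\qquad \tau(1-\mu/8)\le1,\qquad
\delta(\vin)\le\frac1{8\bk},\qquad \delta_*\le\frac{\mu}{1280\,\bk}.
\]
Then $\vb_t$ is defined for all $t\ge0$, and
\begin{equation}
\label{eq:sharp}
\delta(\vb_t)\le\tau(1-\mu/8)^t\,\delta(\vin)+104\,\delta_*/\mu.
\end{equation}
\end{theorem}

Since $1-\nu^2\le\mu/[8\kappa(\Bb)]$, the rate in \eqref{eq:sharp} is better than that
in \eqref{eq:main} by a factor of at least $\kappa(\Bb)$. The coefficient of
$\sqrt{\delta_*}$ drops from order $(1-\nu)^{-1}$ to order $\mu^{-1/2}$. The next
corollary expresses the statistical error in terms of the noise.

\begin{corollary}
\label{corollary:noise}
Under the conditions of Theorem~\ref{theorem:main}, suppose that
$\hat\lambda_2(F)\le\lambda_1-\Delta$ for some $\Delta>0$ and all $F\in\cF$. Let
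$\epsilon(k')=\max_{F\in\cF}(\|(\Eb_{\Ab})_F\|^2+\|(\Eb_{\Bb})_F\|^2)^{1/2}$. Then
\[
\sqrt{\delta(\vb_t)}\le\nu^t\sqrt\theta+\frac{\sqrt{20}}{1-\nu}\cdot
\frac{\sqrt{1+\lambda_1^2}}{m\Delta}\cdot\epsilon(k').
\]
\end{corollary}

This plays the role of Corollary~1 of \citet{tan2018}, with a coefficient that
involves $m$ rather than the Crawford number. When $\epsilon(k')$ is of order
$\sqrt{s\log d/n}$ for a sample of size $n$, it gives the same statistical rate.

\subsection{Relation to the Original Statement}
\label{subsec:original}

Let $\lambda_j(F)$ be the generalized eigenvalues of $(\Ab_F,\Bb_F)$. The constants
in the theorem of \citet{tan2018} are fixed by the following bounds, which they
state as implications of their Assumption~1. For $|F|=k'$ and relative errors
$a,c\in(0,1)$,
\begin{equation}
\label{eq:standing}
(1-a)\lambda_j(F)\le\hat\lambda_j(F)\le(1+a)\lambda_j(F),\qquad
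(1-c)\lambda_j(\Bb_F)\le\lambda_j(\hB_F)\le(1+c)\lambda_j(\Bb_F).
\end{equation}
They set $\gamma=(1+a)\lambda_2/[(1-a)\lambda_1]$, and their condition $\nu<1$ forces
$\gamma<1$.

The second chain in \eqref{eq:standing} gives $m\Ib\preceq\hB_F\preceq L\Ib$. The outer
terms of the first chain force $\lambda_j(F)\ge0$, and hence $\hat\lambda_j(F)\ge0$.
For $F\in\cF$, the min--max principle gives $\lambda_1(F)=\lambda_1$ and
$\lambda_2(F)\le\lambda_2$, so $\hat\lambda_1(F)>0$ and
$\hat\lambda_2(F)\le\gamma\hat\lambda_1(F)$. Thus Assumption~\ref{ass:main} holds with
$\sigma=0$. Their step size satisfies $\eta\lambda_{\max}(\Bb)<1/(1+c)$, and their
$\nu$ is ours. Their $\theta(\Ab,\Bb)$ is a minimum of three terms, the first of which
is $1/[8\cu\kappa(\Bb)]$. Theorem~\ref{theorem:main} therefore applies with
$\theta=\theta(\Ab,\Bb)$, and the other two terms are not needed.

\medskip
\noindent\textbf{The set $F$:}
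The original statement writes $\delta(\vb(F))$ in place of $\delta_*$, and its proof
takes $F=F_{t-1}\cup F_t\cup V$, which varies with $t$. One must therefore take the
worst such set. Our proof uses the same sets, enlarged to size $k'$, so the maximum in
\eqref{eq:main} may be restricted to those met up to time $t$. An arbitrary fixed $F$
does not suffice. To see this, take $d>k'$, $\hB=\Bb=\Ib$, $\Ab=\Ib+\eb_1\eb_1^T$, and
$\hA=\Ib+\ub\ub^T$, where $\ub=\cos\phi\,\eb_1+\sin\phi\,\eb_d$ and $\phi>0$ is small.
Rifle started at $\ub$ stays at $\ub$, although $\delta(\vb(F))=0$ whenever $d\notin F$.

\medskip
\noindent\textbf{Negative eigenvalues:}
For CCA, \eqref{eq:standing} fails. Theorem~\ref{theorem:main} still gives
\eqref{eq:main}, with the original formulas for $\theta$ and $\nu$, if the upper limit
on $\eta$ is divided by four. Some reduction is necessary. Consider the noiseless pair
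$\hB=\Bb=\Ib$ and $\hA=\Ab=(\eb_1\eb_2^T+\eb_2\eb_1^T)/2$, for which $\gamma=0$ and
$\delta_*=0$. Let $\ub_\pm=(\eb_1\pm\eb_2)/\sqrt2$. From
$\cos\phi\,\ub_++\sin\phi\,\ub_-$ with $0<|\phi|<\pi/4$, one iteration multiplies
$\tan\phi$ by
\[
-\frac{\eta-(1-\eta)\cos2\phi}{\eta+(1-\eta)\cos2\phi}.
\]
For $\eta=0.99$ the absolute value of this factor lies in $[0.98,1)$. With $c=0.001$ and
$k$ large, we have $\eta<1/(1+c)$ and $\nu<0.95$, so \eqref{eq:main} fails for large $t$.

\medskip
\noindent\textbf{Two steps of the original proof:}
The proof of Lemma~3 in the arXiv version of \citet{tan2018} uses an estimate of the
form $\|\vb+\hb\|^2\le1+O((1-\yb^T\vb)^2)$. The excess over one is in fact of first
order: for the pair $(\mathrm{diag}(1,0),\Ib)$ and $\vb=(\cos\phi,\sin\phi)^T$, it equals
$\eta^2\tan^2\phi$. That proof also does not check that later iterates stay in the region
where the lemma applies. Our argument does not use the estimate, and the check is part
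of our induction.

\section{Discussion}

The linear convergence of Rifle follows from \eqref{eq:square} and a count of the entries
lost in truncation. Our gradient lemma also keeps a spare multiple of $\|\hb\|^2$, which
absorbs the difference between $\vb(F)$ and $\vb^*$. As a result, the statistical error
enters the recursion for the squared distance with a constant coefficient. This is why
Theorem~\ref{theorem:main} needs no smallness condition on $\delta_*$: whenever
\eqref{eq:main} is not trivially true, $\delta_*$ is already small enough to keep the
iterates near $\vb^*$.

We have not optimized the numerical constants. The convex relaxation that
\citet{tan2018} use to compute $\vin$ is the subject of a separate result, which we do
not revisit.

\newpage
\appendix

\section{Proof of Theorems~\ref{theorem:main} and~\ref{theorem:sharp}}
\label{appendix:main}

Throughout, Assumption~\ref{ass:main} holds, $(1+3\sigma)\eta L\le1$, and
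$\mu=\eta m(1-\gamma)$. In particular $0<\mu\le1/\bk\le1$. We use one lemma for the
gradient step and one for the truncation step. Both are proved in
Appendix~\ref{appendix:lemmas}.

\begin{lemma}
\label{lemma:gradient}
Let $F\in\cF$ and $\yb=\pm\vb(F)/\|\vb(F)\|$. Let $\vb$ be a unit vector supported on $F$
with $\|\vb-\yb\|^2\le1/(3\bk)$. Then $\rho=\vb^T\hA_F\vb/\vb^T\hB_F\vb$ is positive, and
$\hb=(\eta/\rho)(\hA_F-\rho\hB_F)\vb$ satisfies
\[
2\yb^T\hb-\|\hb\|^2\ge\frac1{10}\|\hb\|^2+\frac\mu3\|\vb-\yb\|^2.
\]
\end{lemma}

\begin{lemma}
\label{lemma:truncation}
If $k\ge s$ and $\zb\ne\mathbf0$, then $\delta(T_k(\zb))\le\tau\delta(\zb)$, however ties
are broken.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:sharp}]
The condition $\tau(1-\mu/8)\le1$ gives $\tau\le8/7$, and so $k>s$. It also gives
$\tau(1-\mu/4)\le\tau(1-\mu/8)^2\le1-\mu/8$. We claim that if
$\delta(\vb_{t-1})\le1/(7\bk)$, then $\vb_t$ is defined and
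\begin{equation}
\label{eq:recursion}
\delta(\vb_t)\le(1-\mu/8)\,\delta(\vb_{t-1})+13\,\delta_*.
\end{equation}
Lemma~\ref{lemma:truncation} gives $\delta(\vb_0)\le\tau\delta(\vin)\le1/(7\bk)$, and
\eqref{eq:recursion} preserves the bound $1/(7\bk)$ because
$13\delta_*\le\mu/(56\bk)$. The claim thus applies at every $t$, and summing a geometric
series yields \eqref{eq:sharp}.

To prove the claim, write $\vb=\vb_{t-1}$ and let $F\in\cF$ contain $F_{t-1}$. Choose the
signs of $\yb^*=\pm\vb^*/\|\vb^*\|$ and $\yb=\pm\vb(F)/\|\vb(F)\|$ so that
$\|\vb-\yb^*\|^2=2\delta(\vb)$ and $\|\yb-\yb^*\|^2\le2\delta_*$. Then
\[
\|\vb-\yb\|^2\le\bigl(\sqrt{2/7}+\sqrt{1/640}\bigr)^2/\bk<1/(3\bk).
\]
So Lemma~\ref{lemma:gradient} applies to every such $F$. In particular $\rho_{t-1}>0$, and
$\vb_t$ is defined. Now take $F\supset V\cup F_{t-1}\cup F_t$. The vector $\wb=\vb+\hb$ is
the restriction to $F$ of the vector truncated in \eqref{eq:rifle}. As $F$ contains all the
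kept indices, $\vb_t=T_k(\wb)$.

Since $\hb$ is orthogonal to $\vb$, we have $\|\wb\|\ge1$. Thus $\wb/\|\wb\|$ is the
projection of $\wb$ onto the unit ball, and it is no farther from $\yb^*$ than $\wb$ is.
Therefore
\begin{align*}
2\delta(\wb)\le\|\wb-\yb^*\|^2
&=\|\vb-\yb^*\|^2-\bigl(2\yb^T\hb-\|\hb\|^2\bigr)+2\hb^T(\yb-\yb^*)\\
&\le\|\vb-\yb^*\|^2-\frac\mu3\|\vb-\yb\|^2+10\|\yb-\yb^*\|^2\\
&\le\Bigl(1-\frac\mu4\Bigr)\|\vb-\yb^*\|^2+11\|\yb-\yb^*\|^2.
\end{align*}
The second line uses Lemma~\ref{lemma:gradient} and
$2\hb^T(\yb-\yb^*)\le\|\hb\|^2/10+10\|\yb-\yb^*\|^2$. The third uses $\mu\le1$ and
$\|\vb-\yb^*\|^2\le\frac43\|\vb-\yb\|^2+4\|\yb-\yb^*\|^2$. By
Lemma~\ref{lemma:truncation},
$\delta(\vb_t)\le\tau[(1-\mu/4)\delta(\vb)+11\delta_*]$, which implies
\eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Since $\cu\kappa(\Bb)+\gamma\ge(1+c)/(1-c)$, the definition of $\nu$ gives
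$\tau(1-\mu/8)\le\nu^2<1$. In particular $1-\nu\le1-\nu^2\le\mu/8$. If
$20\delta_*\ge(1-\nu)^2$, the last term of \eqref{eq:main} is at least one and there is
nothing to prove. Otherwise $\delta_*<\mu^2/1280\le\mu/(1280\bk)$, and
Theorem~\ref{theorem:sharp} gives, for $t\ge1$,
\[
\delta(\vb_t)\le\nu^{2t}\theta+\frac{13\,\delta_*}{1-\nu}
\le\nu^{2t}\theta+\frac{20\,\delta_*}{(1-\nu)^2}.
\]
Taking square roots proves \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{corollary:noise}}

We use a residual argument in the manner of \citet{davis1970}. Fix $F\in\cF$, let
$\yb^*=\vb^*/\|\vb^*\|$, and put
$\zb=(\hA_F-\lambda_1\hB_F)\yb^*=(\Eb_{\Ab}-\lambda_1\Eb_{\Bb})_F\,\yb^*$. Then
$\|\zb\|^2\le(1+\lambda_1^2)\epsilon(k')^2$. Expand $\yb^*=\sum_j\alpha_j\bxi_j$ in
$\hB_F$-orthonormal generalized eigenvectors of $(\hA_F,\hB_F)$. We obtain
\[
\frac{\|\zb\|^2}{m}\ge\zb^T\hB_F^{-1}\zb
=\sum_j\alpha_j^2[\hat\lambda_j(F)-\lambda_1]^2
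\ge\Delta^2\nB{\yb^*-\alpha_1\bxi_1}^2\ge\Delta^2m\sin^2\phi,
\]
where $\phi$ is the angle between $\vb^*$ and $\vb(F)$. Since
$\sin^2\phi\ge1-|\cos\phi|=\delta(\vb(F))$, it follows that
$\delta_*\le(1+\lambda_1^2)\epsilon(k')^2/(m\Delta)^2$. Now apply
Theorem~\ref{theorem:main}.\qed

\section{Proof of Technical Lemmas}
\label{appendix:lemmas}

\subsection{Proof of Lemma~\ref{lemma:gradient}}

\begin{proof}
Multiplying $\hA_F$ by a positive number does not change $\hb$. We may therefore assume
that $\hat\lambda_1=1$, where $\hat\lambda_j=\hat\lambda_j(F)$. The hypothesis on $\vb$
gives
\begin{equation}
\label{eq:close}
\max(1,\sigma)\nB{\vb-\yb}^2\le m/3\le\nB{\yb}^2/3.
\end{equation}
Expand $\vb=\sum_j\alpha_j\bxi_j$ in $\hB_F$-orthonormal generalized eigenvectors. The
weights $p_j=\alpha_j^2/\nB{\vb}^2$ sum to one, and $\rho=\sum_jp_j\hat\lambda_j$. Since
$-\sigma\le\hat\lambda_j\le\gamma$ for $j\ge2$, and $\yb$ is a multiple of $\bxi_1$,
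\begin{equation}
\label{eq:angle}
(1-\gamma)(1-p_1)\le1-\rho\le(1+\sigma)(1-p_1),\qquad
(1-p_1)\nB{\yb}^2=\min_{\beta\in\RR}\nB{\yb-\beta\vb}^2.
\end{equation}
Taking $\beta=1$ and using \eqref{eq:close}, we get $(1+\sigma)(1-p_1)\le2/3$, so
$\rho\ge1/3$. The variance of the eigenvalues under these weights satisfies
\begin{equation}
\label{eq:variance}
\sum_jp_j(\hat\lambda_j-\rho)^2
=(1-\rho)(\rho+\sigma)-\sum_jp_j(1-\hat\lambda_j)(\hat\lambda_j+\sigma)
\le(1-\rho)(\rho+\sigma).
\end{equation}

Put $r=\eta(1-\rho)/\rho\ge0$ and $R=r\nB{\yb}^2$. Then
\begin{align}
\yb^T\hb&=r\,\yb^T\hB_F\vb,\label{eq:inner}\\
\|\hb\|^2&\le L\,\hb^T\hB_F^{-1}\hb
=\frac{\eta^2L}{\rho^2}\sum_j\alpha_j^2(\hat\lambda_j-\rho)^2
\le\eta L\Bigl(1+\frac\sigma\rho\Bigr)r\nB{\vb}^2\le r\nB{\vb}^2,\label{eq:length}\\
R&\ge\eta(1-\gamma)\,m\min_\beta\|\yb-\beta\vb\|^2
=\mu\|\vb-\yb\|^2\Bigl(1-\frac{\|\vb-\yb\|^2}4\Bigr)
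\ge\frac{11}{12}\mu\|\vb-\yb\|^2.\label{eq:growth}
\end{align}
Here \eqref{eq:inner} follows from $\hA_F\yb=\hB_F\yb$. The bound \eqref{eq:length} uses
\eqref{eq:variance}, $\rho\ge1/3$, and $(1+3\sigma)\eta L\le1$. The bound \eqref{eq:growth}
uses $\rho\le1$, \eqref{eq:angle}, and $\|\vb-\yb\|^2\le1/3$.

By \eqref{eq:inner}, \eqref{eq:length}, and \eqref{eq:close}, completing the square gives
\[
2\yb^T\hb-\|\hb\|^2\ge r\bigl(\nB{\yb}^2-\nB{\vb-\yb}^2\bigr)\ge\frac23R.
\]
Also $\|\hb\|^2\le r\bigl(2\nB{\yb}^2+2\nB{\vb-\yb}^2\bigr)\le8R/3$. Together with
\eqref{eq:growth}, this shows that
\[
\frac1{10}\|\hb\|^2+\frac\mu3\|\vb-\yb\|^2\le\Bigl(\frac4{15}+\frac4{11}\Bigr)R\le\frac23R.
\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:truncation}}

\begin{proof}
Assume that $\|\zb\|=1$, and choose $\yb^*=\pm\vb^*/\|\vb^*\|$ with $\zb^T\yb^*\ge0$. Then
$\xb=\zb-\yb^*$ satisfies $\|\xb\|^2=2\delta(\zb)$. Let $S$ be the set of kept indices, and
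put $P=V\setminus S$, $Q=S\setminus V$, and $q=(s/k)^{1/2}$. With $i=|V\cap S|$, we have
$|P|=s-i\le(s/k)(k-i)=q^2|Q|$. No entry of $\zb$ on $P$ is larger in absolute value than
an entry on $Q$. Hence $\|\zb_P\|\le q\|\zb_Q\|=q\|\xb_Q\|\le q\|\xb\|$. As
$\|\zb_S\|\le1$,
\[
\delta(T_k(\zb))\le1-\zb_S^T\yb^*
=\delta(\zb)+\zb_P^T(\zb_P-\xb_P)
\le\delta(\zb)+(q^2+q)\|\xb\|^2=\tau\delta(\zb).\qedhere
\]
\end{proof}

\end{document}
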